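# Optimal and adaptive spectral estimation under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the spectral density at a fixed frequency, and in particular of the long-run variance, for a strictly stationary series with $p>2$ moments and strong mixing coefficients of order $k^{-a}$. Let $r=a(1-2/p)-1$. For $r>0$ we show that the minimax rate of convergence in probability is $N^{-\gamma}$, where $\gamma=\min\{a/(2a+1),\,r/(a+1)\}$. For $r\le 0$ no estimator is uniformly consistent. If $p$ is finite and $a(1-4/p)>2$, a range containing the usual sufficient conditions of kernel theory, then every estimator computed from the periodogram at the Fourier frequencies misses the minimax rate by a power of $N$, whatever kernel or bandwidth rule it uses. The rate is attained by splitting a flat-top estimator according to both the lag and the amplitude of block sums, and thresholding the pieces. For $r>0$, one choice of thresholds that uses neither $a$ nor $p$ attains the minimax rate exactly when $r/(a+1)<a/(2a+1)$, and within a factor $\log\log N$ otherwise.

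**Key words:** Bandwidth Choice, Flat-top Kernels, Long-run Variance, Minimax Rate, Spectral Estimation, Strong Mixing, Thresholding.

# 1 Introduction

Let $X_1,\ldots,X_N$ come from a strictly stationary real series with unknown mean $\mu$ and autocovariance $R(k)$. We wish to estimate $f(w)=(2\pi)^{-1}\sum_k R(k)e^{ikw}$ at a given frequency $w$. The case $w=0$ is the long-run variance problem, which underlies standard errors for dependent data. The usual estimator weights the sample autocovariances $\hat R(k)$ by a lag-window:

$$\tilde f_M(w)=\frac1{2\pi}\sum_k\lambda(k/M)\hat R(k)e^{ikw}. \tag{1}$$

Here $\hat R(k)=N^{-1}\sum_{t=1}^{N-|k|}(X_t-\bar X)(X_{t+|k|}-\bar X)$. Throughout, $\lambda(t)=\min\{1,2(1-|t|)_+\}$ is the flat-top window of Politis and Romano (1995).

Suppose that $\sum_{|k|>m}|R(k)|=O(m^{-r})$ and that the variance of (1) is $O(M/N)$. A suitable $M$ then gives the rate $N^{-r/(2r+1)}$, however large $r$ is. Politis (2003) proposed reading $M$ off the correlogram by a thresholding rule. He showed that the rule responds to the unknown decay of $R(k)$, and compared it to wavelet shrinkage. See Dai (2022) for an extension, and McElroy and Politis (2022) and Kurtz-Garcia and Flegal (2026) for recent work on kernels and bandwidths.

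The belief that $N^{-r/(2r+1)}$ is the right target rests on lower bounds for Gaussian series; see Samarov (1977), and Efromovich (1998) for integrated risk. The estimators, however, are commonly justified under another kind of assumption, namely a moment bound and a rate of strong mixing. This is the case in Newey and West (1987), in Lemma 1 of Andrews (1991), and in the sufficient conditions offered by Politis (2003). Two questions arise that, to our knowledge, have not been answered:

(a) What is the best possible rate under moment and mixing conditions?

(b) Can it be reached by a good choice of kernel and bandwidth, and if not, by what automatic procedure?

We answer (a) for every number of moments $p>2$ and every polynomial mixing rate. For (b), we show that under the usual conditions no method based on the periodogram at the Fourier frequencies is rate optimal. We then give an automatic estimator that is optimal up to at most a factor $\log\log N$.

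The reason is as follows. If the mixing coefficients are $O(k^{-a})$, the autocovariances near lag $m$ can add up to $m^{-r}$, where $r=a(1-2/p)-1$ is smaller than $a$. But normalized sums over two well separated blocks of length $m$, once clipped to a bounded range, have covariance only $O(m^{-a})$. Any excess must therefore come from rare stretches on which a block sum is unusually large. Such stretches stand out in the series itself, so their contribution can be estimated without admitting noise from the rest of the sample. The periodogram discards the phases, and with them the location of these stretches.

Several ingredients are borrowed. Soft thresholding is taken from Donoho and Johnstone (1994). Cai and Low (2005) showed that thresholding can beat all quadratic estimators of a quadratic functional in a Gaussian sequence model. Our splitting of the lags into pairs of well separated blocks resembles the fast multipole method of Greengard and Rokhlin (1987). Rare long excursions are the classical extremal examples for mixing conditions; see Davydov (1973) and Doukhan, Massart and Rio (1994). The main probabilistic tool is the Fuk–Nagaev inequality of Rio (2017). The wavelet spectral estimator of Neumann (1996) differs from ours in that it thresholds coefficients of the periodogram.

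Section 2 gives the minimax rate and the limitation of the periodogram. Section 3 defines the new estimator and states its properties. All proofs are in the appendix.

# 2 Optimal rates of convergence

The strong mixing coefficient of Rosenblatt (1956) is $\alpha(k)=\sup|P(A\cap B)-P(A)P(B)|$, where $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$. For $a>0$, $2<p\le\infty$ and $L\ge1$, let $\mathcal P=\mathcal P(a,p,L)$ be the set of strictly stationary laws such that

$$\|X_0\|_p\le L\qquad\text{and}\qquad\alpha(k)\le Lk^{-a}\quad\text{for all }k\ge1 .$$

The case $p=\infty$ is that of a bounded series. Put

$$r=a\Big(1-\frac2p\Big)-1,\qquad \gamma=\min\Big\{\frac a{2a+1},\ \frac r{a+1}\Big\}. \tag{2}$$

Davydov's (1968) inequality $|R(k)|\le C\|X_0\|_p^2\,\alpha(k)^{1-2/p}$ gives

$$|R(k)|\le Ck^{-r-1},\qquad k\ge1. \tag{3}$$

Thus $r>0$ guarantees a continuous spectral density. It is also the condition under which Ibragimov's (1962) central limit theorem applies to the whole class. Note that $r>0$ implies $a>1$.

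The frequency $w\in[-\pi,\pi]$ is fixed from now on. We say that $T_N=f(w)+O_P(\psi_N)$ *uniformly over* $\mathcal P$ if

$$\lim_{K\to\infty}\limsup_{N\to\infty}\sup_{P\in\mathcal P}P\big(|T_N-f(w)|>K\psi_N\big)=0 .$$

## 2.1 The minimax rate

**Theorem 2.1** *(i) If $r>0$, there is an estimator such that $\hat f(w)=f(w)+O_P(N^{-\gamma})$ uniformly over $\mathcal P$.*

*(ii) If $r>0$, there is a $c>0$ such that, for all large $N$ and every estimator $T_N$,*

$$\sup_{P\in\mathcal P}P\big(|T_N-f(w)|\ge cN^{-\gamma}\big)\ge1/4 .$$

*(iii) If $r\le0$, the bound in (ii) holds with $N^{-\gamma}$ replaced by $1$, and with the supremum restricted to the finitely dependent members of $\mathcal P$.*

**Remark 2.1** The two exponents in (2) reflect two different obstacles. The first comes from weak correlation spread over the whole sample, and does not involve $p$. The second comes from excursions so rare that the sample may contain none. For a bounded series, $\gamma=(a-1)/(a+1)$ when $1<a\le1+\sqrt2$, and $\gamma=a/(2a+1)$ when $a\ge1+\sqrt2$.

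## 2.2 Estimators based on the periodogram

Let $d_j=N^{-1/2}\sum_{t=1}^NX_te^{-2\pi ijt/N}$. Call a statistic *periodogram-based* if it is a measurable function of $|d_0|,\ldots,|d_{N-1}|$. This includes every function of the circular correlogram $\hat R^c(k)=\hat R(k)+\hat R(N-k)$, $0\le k<N$, where $\hat R(N)=0$. In particular, it includes the circular version of any lag-window estimator, with a bandwidth obtained from that correlogram by thresholding, plug-in, cross-validation or any other rule. Wavelet smoothers of these periodogram ordinates and Whittle fits are also included.

**Theorem 2.2** *Assume $p<\infty$ and $a(1-4/p)>2$. There is a $c>0$ such that, for all large $N$ and every periodogram-based $T_N$,*

$$\sup_{P\in\mathcal P}P\big(|T_N-f(w)|\ge cN^{-r/(2r+1)}\big)\ge1/4 ,$$

*and here $r/(2r+1)<\gamma$. The same bound holds for every estimator of the form $T_N+\sum_{|k|\le N^{1/3}}\lambda_k\hat R(k)$, where $T_N$ and the weights $\lambda_k\in[-1,1]$ are periodogram-based.*

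The last statement covers the ordinary estimator (1) with any periodogram-based $M\le N^{1/3}$. The assumptions force $r>1$, so this range contains the usual choice $M\asymp N^{1/(2r+1)}$.

**Remark 2.2** On our classes, the condition in Lemma 1 of Andrews (1991) reads $a(1-4/p)>3$, and the condition in Politis (2003) reads $a(1-6/p)>3$. Theorem 2.2 applies under either one. Under either one we also have $\gamma=a/(2a+1)$, so the optimal rate does not depend on the number of moments, although the exponent $r/(2r+1)$ does.

# 3 Adaptive estimation by thresholding

## 3.1 Splitting the flat-top estimator by lag and amplitude

Let $F_M=\sum_k\lambda(k/M)R(k)e^{ikw}$, so that $F_2=R(0)+2R(1)\cos w$. In what follows, $m$ and $y$ always run over $1,2,4,8,\ldots$ For a block length $m$, define the stationary complex sequences

$$U_j=\frac1{\sqrt m}\sum_{s=1}^m(X_{(j-1)m+s}-\mu)e^{-isw},\qquad V_j=2e^{-2imw}U_{j+2}+e^{-3imw}U_{j+3}.$$

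A whole block separates the observations in $U_j$ from those in $V_j$. For complex variables write $\mathrm{Cov}(A,B)=E A\bar B-EA\,\overline{EB}$. Then

$$\mathrm{Cov}(U_j,e^{-idmw}U_{j+d})=\sum_k\big(1-|k/m-d|\big)_+R(k)e^{ikw}.$$

For $k\ge0$, the function $\lambda(k/4m)-\lambda(k/2m)$ vanishes outside $[m,4m]$ and interpolates linearly the values $0,1,\frac12,0$ at $m,2m,3m,4m$. Hence

$$F_{4m}-F_{2m}=\mathrm{Re}\,\mathrm{Cov}(U_j,V_j). \tag{4}$$

We now split (4) by amplitude. Let $c_y(z)=z\min\{1,y/|z|\}$ be the projection onto the disc of radius $y$, with the convention $c_{1/2}\equiv0$. Define

$$D_{m,y}=\mathrm{Re}\,\mathrm{Cov}\big(c_y(U_j),c_y(V_j)\big)-\mathrm{Re}\,\mathrm{Cov}\big(c_{y/2}(U_j),c_{y/2}(V_j)\big). \tag{5}$$

By dominated convergence, $\sum_yD_{m,y}=F_{4m}-F_{2m}$. We call the pair $(m,y)$ a *cell*.

Let $\langle\cdot\rangle$ denote the average over $j=1,\ldots,n$, where $n=\lfloor N/m\rfloor-3$. The estimate $\hat D_{m,y}$ is obtained from (5) by replacing $\mu$ with $\bar X$, and $\mathrm{Cov}(A,B)$ with the sample covariance $\langle A\bar B\rangle-\langle A\rangle\overline{\langle B\rangle}$. For each $m$, only finitely many $\hat D_{m,y}$ are nonzero. Let $\hat F_2$ be the sample covariance of $X_j$ and $X_j+2X_{j+1}\cos w$ over $j\le N-3$. Given thresholds $\tau_{m,y}\ge0$, our estimator is

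$$\hat f(w)=\frac1{2\pi}\Big\{\hat F_2+\sum_{m\le\sqrt N}\ \sum_y\mathrm{sign}(\hat D_{m,y})\big(|\hat D_{m,y}|-\tau_{m,y}\big)_+\Big\}. \tag{6}$$

Replacing (6) by its positive part can only reduce the error.

**Remark 3.1** If the thresholds are zero up to some block length and infinite beyond it, then (6) is a block version of the flat-top estimator (1). Choosing a bandwidth is thus the special case in which all amplitudes at a given lag are treated alike. A cell with large $y$ is driven by the places where some normalized block sum exceeds $y/2$. Keeping such a cell while discarding those with small $y$ amounts to using a long lag-window at those places only.

## 3.2 Choice of the thresholds

We first suppose that the mixing exponent is known.

**Theorem 3.1** *Assume $r>0$. Let $M=N^{1/(2a+1)}$ and $\tau_{m,y}=(m/M)\,y^{-3}\sqrt{m/N}$. Then $\hat f(w)=f(w)+O_P(N^{-\gamma})$ uniformly over $\mathcal P(a,p,L)$.*

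The following choice needs no knowledge of $a$, $p$ or $L$.

**AUTOMATIC CHOICE OF THRESHOLDS:** *Take any sequence $0<t_N\le\log N$ such that $t_N^2/\log\log N\to\infty$, and let*

$$\tau_{m,y}=t_N\,y^{-3}\sqrt{m/N}.$$

**Theorem 3.2** *With the automatic choice of thresholds, for every $(a,p,L)$ such that $r>0$,*

$$\hat f(w)=f(w)+O_P\Big((t_N^2/N)^{a/(2a+1)}+N^{-r/(a+1)}\Big)$$

*uniformly over $\mathcal P(a,p,L)$.*

If $r/(a+1)<a/(2a+1)$, this is exactly the minimax rate. Otherwise the loss is less than a factor $t_N$, and we may take $t_N=\log\log N$. We do not study whether this factor can be removed. The choice $t_N=c\sqrt{\log N}$ is also allowed; in the cell $m=y=1$ it gives the threshold $c\sqrt{\log N/N}$ of Politis (2003).

**Remark 3.2** The gain over (1) can be seen on a single series. Let $X_t$ keep an independent random sign between the epochs of a stationary renewal process whose spacings equal $k$ with probability proportional to $k^{-a-2}$, where $a>3$. It is standard that $\alpha(k)=O(k^{-a})$ and $R(k)\sim ck^{-a}$; see Davydov (1973) and Rio (2017, Ch. 9) for such chains. At $w=0$, the classical expansions give (1) a bias of order $M^{1-a}$ and a standard deviation of order $\sqrt{M/N}$. These balance at the exponent $(a-1)/(2a-1)$, whereas Theorem 3.2 gives the exponent $a/(2a+1)$.

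# 4 Appendix: Technical proofs

Positive constants $c,C$ may change from line to line. They depend only on $a,p,L$ and $w$. We use the following known facts.

**(F1)** (Ibragimov, 1962.) If $A$ and $B$ are bounded complex variables, measurable with respect to $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge k)$ respectively, then $|\mathrm{Cov}(A,B)|\le16\,\alpha(k)\|A\|_\infty\|B\|_\infty$.

**(F2)** (Rio, 2017, Theorem 6.2 and eq. (6.19).) Let $Z_1,\ldots,Z_n$ be real and centered, not necessarily stationary, with $\|Z_t\|_p\le1$ for some $2<p\le\infty$. Let their mixing coefficients be at most $L'k^{-a}$, where $a>1$, and let $s^2\ge\sum_{t,u}|\mathrm{Cov}(Z_t,Z_u)|$. Then for all $x>0$ and $\rho\ge1$,

$$P\Big(\Big|\sum_tZ_t\Big|\ge4x\Big)\le4\Big(1+\frac{x^2}{\rho s^2}\Big)^{-\rho/2}+C'n\Big(\frac\rho x\Big)^q,\qquad q=\frac{a+1}{1+a/p},$$

where $C'$ depends only on $a,p,L'$. We keep the notation $q$, and note that $1-2/q=r/(a+1)$.

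**(F3)** (Two-point bound.) Suppose that two laws of the available data are at total variation distance at most $\eta$, and that the corresponding values of $f(w)$ differ by at least $2\delta$. Then any estimator errs by at least $\delta$ with probability at least $(1-\eta)/2$ under one of them. By Pinsker's inequality we may take $\eta=\sqrt{\mathrm{KL}/2}$, where KL is the Kullback–Leibler divergence.

PROOF OF THEOREM 2.1 Part (i) follows from Theorem 3.1, which is proved below. For the lower bounds we use two constructions.

*Weak correlation.* Let $\ell=\lceil N^{1/(2a+1)}\rceil$ and $\delta=\ell^{-a}$. Let $\epsilon_t$ be i.i.d. $N(0,1)$. Let $H_t$ be an independent centered Gaussian series with autocovariance

$$R_H(k)=(\delta/\ell)(1-|k|/\ell)_+\cos kw .$$

This is nonnegative definite, being a product of two such sequences. Put $G=\epsilon+H$. We compare $X_t=\mathrm{sign}(\epsilon_t)$ with $X_t=\mathrm{sign}(G_t)$.

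For a Gaussian series, $\alpha(k)$ is at most the largest correlation between linear combinations of the variables with $t\le0$ and of those with $t\ge k$ (Kolmogorov and Rozanov, 1960). Every covariance matrix of $G$ dominates the identity, and $\sum_k|R_H(k)|\le\delta$. Hence $\alpha(k)\le\delta$ for $k\ge1$, while $\alpha(k)=0$ for $k\ge\ell$. So both sign series belong to $\mathcal P$.

Let $e_1,\ldots,e_N\ge0$ be the eigenvalues of the covariance matrix of $(H_1,\ldots,H_N)$. The divergence of $(G_t)_{t\le N}$ from $(\epsilon_t)_{t\le N}$ is

$$\frac12\sum_j\{e_j-\log(1+e_j)\}\le\frac14\sum_je_j^2\le\frac{N\delta^2}{4\ell}\le\frac14 .$$

Taking signs cannot increase it, so (F3) applies with $\eta=1/2$.

The first series has $2\pi f(w)=1$. The second has autocovariance $(2/\pi)\arcsin\{R_H(k)/(1+\delta/\ell)\}$ at lags $k\ne0$, which has the sign of $\cos kw$. Nonnegativity of the Fejér kernel gives $\sum_k(1-|k|/\ell)_+\cos^2kw\ge\ell/2$. Therefore the second series has

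$$2\pi f(w)-1\ge\frac{\delta}{\pi\ell}\Big(\frac\ell2-1\Big)\ge cN^{-a/(2a+1)}$$

for large $N$. This proves the lower bound with exponent $a/(2a+1)$.

*Rare excursions.* For an integer $\ell$, put $\theta=(2\ell)^{-a-1}$ and $v=\ell^{a/p}$. Let $\zeta_s$ be i.i.d., equal to $\pm1$ with probability $\theta/2$ each, and to $0$ otherwise. Define

$$\zeta_s'=\zeta_s\,1\{\zeta_{s-1}=\cdots=\zeta_{s-\ell+1}=0\},\qquad Y_t=v\sum_{u=0}^{\ell-1}\zeta'_{t-u}\cos uw. \tag{7}$$

At most one term of the sum is nonzero. Thus $|Y_t|\le v$ and $P(Y_t\ne0)\le\ell\theta$, which give $\|Y_t\|_p\le1$.

The series $Y$ has $\alpha(k)=0$ for $k\ge2\ell$. The future $(Y_t)_{t\ge1}$ involves fewer than $2\ell$ of the $\zeta_s$ with $s\le0$. Setting these to zero makes the future independent of the past, and alters it with probability at most $2\ell\theta$. So $\alpha(k)\le2\ell\theta=(2\ell)^{-a}$ for all $k\ge1$, and the law of $Y$ belongs to $\mathcal P$.

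The $\zeta_s'$ are uncorrelated, with variance $\theta(1-\theta)^{\ell-1}\ge\theta/2$. Also $\sum_{u<\ell}\cos^2uw\ge\ell/4$ for large $\ell$. Hence

$$2\pi f_Y(w)\ge\frac{v^2\theta}2\Big|\sum_{u=0}^{\ell-1}e^{iuw}\cos uw\Big|^2\ge c\,\ell^{-r}. \tag{8}$$

Take $\ell=\lceil(2N)^{1/(a+1)}\rceil$. For large $N$, the probability that $Y_1,\ldots,Y_N$ are not all zero is at most $2N\theta\le1/2$. Comparing $Y$ with the zero series in (F3) gives the lower bound $cN^{-r/(a+1)}$. This completes (ii). The construction did not use $r>0$, so it also proves (iii). □

PROOF OF THEOREM 2.2 The assumption says that $2r>a$. Together with $r<a$, this gives $r/(2r+1)<\gamma$.

Let $Y$ be as in (7), now with $\ell=\lceil K_0N^{1/(2r+1)}\rceil$, where the constant $K_0\ge1$ is chosen below. Let $\epsilon_t$ be i.i.d. $N(0,1)$ and independent of $Y$. We compare $X=\epsilon$ with $X=\epsilon+Y$. The mixing argument for $Y$ applies equally to $\epsilon+Y$. So both laws belong to $\mathcal P$ after division by the constant $1+\|\epsilon_0\|_p$, which we ignore. By (8), their spectral densities at $w$ differ by at least $c\ell^{-r}$.

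Let $e_j$ be the discrete Fourier transform of $Y$, normalized like $d_j$. Given $Y$, the $d_j$ with $0\le j\le N/2$ are independent Gaussian variables with means $e_j$. The law of $|d_j|$ is unchanged if $e_j$ is multiplied by a random sign. The mixture $\frac12N(e,I)+\frac12N(-e,I)$ has $\chi^2$ divergence $\cosh(|e|^2)-1$ from $N(0,I)$, and hence KL at most $|e|^4/2$.

A complex $d_j$ has real and imaginary parts of variance $1/2$, so each $|d_j|$ contributes at most $2|e_j|^4$. By convexity, the divergence between the two laws of the periodogram satisfies

$$\mathrm{KL}\le2\sum_jE|e_j|^4. \tag{9}$$

Write $e_j=N^{-1/2}\sum_s\zeta'_sb_{s,j}$, where at most $2N$ values of $s$ occur. Put $w_j=2\pi j/N$, and let $\|\cdot\|$ be the distance to $2\pi\mathbf Z$. Summing geometric series gives

$$|b_{s,j}|\le b_j:=v\min\{\ell,\pi/\|w_j-w\|\}+v\min\{\ell,\pi/\|w_j+w\|\},$$

and therefore $\sum_jb_j^4\le Cv^4N\ell^3$.

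Let $J$ be the number of nonzero $\zeta_s'$ that occur. Then $EJ^2\le4N^2\theta^2+2N\theta$. Given their positions, their signs are independent and symmetric, so $E|e_j|^4\le3N^{-2}b_j^4\,EJ^2$. Substituting in (9),

$$\mathrm{KL}\le Cv^4\ell^3(N\theta^2+\theta)\le C\big(N\ell^{-2r-1}+\ell^{a-2r}\big).$$

The second term tends to zero because $2r>a$. So we can choose $K_0$ such that $\mathrm{KL}\le1/8$ for large $N$. Then (F3) proves the first claim, with $3/8$ in place of $1/4$.

For the second claim, replacing each $\hat R(k)$ by $\hat R^c(|k|)$ makes the estimator periodogram-based. It changes the estimator by at most $2\sum_{1\le k\le N^{1/3}}|\hat R(N-k)|$. Since $\theta\le N^{-1/2}$ and $\ell\theta\to0$, with probability tending to one $Y$ vanishes at the first and last $N^{1/3}$ times. On that event, under either law,

$$N\hat R(N-k)=\sum_{t=1}^k(\epsilon_t-\bar X)(\epsilon_{N-k+t}-\bar X).$$

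The sums of $\epsilon_t\epsilon_{N-k+t}$, of $\epsilon_t$ and of $\epsilon_{N-k+t}$ each have $L^2$ norm $\sqrt k$, and $\bar X=O_P(N^{-1/2})$. The total change is therefore $O_P(N^{-1/2})=o_P(\ell^{-r})$. The claim follows on reducing $c$. □

For the upper bounds assume $r>0$. Fix $\Gamma\ge1$ and let $\Omega=\{|\bar X-\mu|\le\Gamma/\sqrt N\}$. By (3), $P(\Omega^c)\le C/\Gamma^2$. Take $N$ so large that $3\Gamma N^{-1/4}\le1/4$. Only cells with $m\le\sqrt N$ are considered, so $n\ge N/(2m)$. For a given cell put

$$\sigma=\sqrt{m/N},\qquad x=y\sqrt m,\qquad W_j=\max\{|U_j|,|V_j|\}.$$

Let $\chi_j=1\{W_j>y/4\}$ if $y\ge2$, and $\chi_j=1$ if $y=1$. Let $Q=E\chi_j$. Finally, put

$$\nu=\frac{14a}{a-1},\qquad Q^*=\min\{mx^{-q},\ (32Lm/x)^p\}.$$

For $p=\infty$, the last entry is read as $0$ if $x>32Lm$, and as $\infty$ otherwise.

**Lemma 4.1** *We have $EW_j^2\le C$, $\ y^2Q\le C$, $\ Q\le C(y^{-\nu}+Q^*)$, and $|D_{m,y}|\le Cy^2m^{-a}$.*

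PROOF The first bound follows from (3), and the second from Chebyshev's inequality.

The third is trivial for $y=1$. For $y\ge2$, apply (F2) to the real and imaginary parts of $\sqrt m\,U_j/(2L)$, with $\rho=\nu$ and $s^2=Cm$. This gives $Q\le C(y^{-\nu}+mx^{-q})$. Also $\|W_j\|_p\le8L\sqrt m$ by Minkowski's inequality, so $Q\le(32Lm/x)^p$. Together these give the third bound.

The fourth is (F1), since $U_j$ and $V_j$ are separated by $m$ observations. □

**Lemma 4.2** *There are random variables $\xi=\xi_{m,y}$ such that $|\hat D_{m,y}-D_{m,y}|\le\xi$ on $\Omega$, and*

$$\|\xi\|_2\le C\Gamma y^2\sqrt{(mQ+Q^{1-1/a})/N}, \tag{10}$$

$$E\xi\le Cy^2Q, \tag{11}$$

$$E\xi\le C\Gamma\sigma\sqrt{y^2Q+y^4m^{-a}}. \tag{12}$$

PROOF Let $g=c_y-c_{y/2}$. Then $D_{m,y}$ is the sum of $\mathrm{Re}\,\mathrm{Cov}(A_j,B_j)$ over the two pairs

$$(A_j,B_j)=\big(g(U_j),c_y(V_j)\big)\qquad\text{and}\qquad(A_j,B_j)=\big(g(V_j),c_{y/2}(U_j)\big).$$

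The same identity holds for the sample covariances. In both pairs, $|A_j|\le y\chi_j$ and $|B_j|\le\min\{y,W_j\}$.

On $\Omega$, replacing $\mu$ by $\bar X$ moves $U_j$ and $V_j$ by at most $3\Gamma\sigma\le1/4$. The maps $c_y$ are 1-Lipschitz, and $A_j$ remains zero when $\chi_j=0$. So this replacement changes the sample covariances by at most $C\Gamma\sigma y\langle\chi\rangle$. Writing $\langle Z\rangle^\circ=\langle Z\rangle-EZ_j$, we may therefore take

$$\xi=\sum_{\text{two pairs}}\Big\{|\langle A\bar B\rangle^\circ|+|\langle A\rangle^\circ|\,|\langle B\rangle|+yQ\,|\langle B\rangle^\circ|\Big\}+C\Gamma\sigma y\langle\chi\rangle. \tag{13}$$

Each term has expectation at most $Cy^2Q$, which proves (11).

Let $Z_j$ be a function of $(U_j,V_j)$, and put $S(Z)=\sum_{d\in\mathbf Z}|\mathrm{Cov}(Z_0,Z_d)|$. Then $E|\langle Z\rangle^\circ|^2\le2\sigma^2S(Z)$. For $d\ge5$, the observations in $Z_0$ and $Z_d$ are at least $dm/5$ apart. Hence $S(Z)\le C$ whenever $|Z_j|\le1$, by (F1). If $|Z_j|\le\chi_j$, the covariance at lag $d\ge5$ is at most $C\min\{Q,(dm)^{-a}\}$, and summing gives

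$$S(Z)\le CE|Z_j|^2+C\min\{m^{-a},\ Q^{1-1/a}/m\}. \tag{14}$$

Apply (14) to $A\bar B/y^2$ and to $A/y$. Also use $|\langle B\rangle|\le y$, $\ \|\langle B\rangle^\circ\|_2\le Cy\sigma$ and $\|\langle\chi\rangle\|_2\le\sqrt Q$. This proves (10).

For (12), note that one of $A_j,B_j$ is a function of $U_j$ and the other is a function of $V_j$. By (F1),

$$E|A_j\bar B_j|^2\le E|A_j|^2\,E|B_j|^2+Cy^4m^{-a}\le C(y^2Q+y^4m^{-a}).$$

With (14), this bounds the first term of (13) as required. For the second term, use the Cauchy–Schwarz inequality, $\|\langle B\rangle\|_2\le C$, and (14) for $A/y$. The third term has expectation at most $C\sigma y^2Q\le C\sigma\sqrt{y^2Q}$. The last has expectation at most $C\Gamma\sigma\sqrt{y^2Q}$. □

Call a cell *light* if $Q^*\le y^{-\nu}$, and *heavy* otherwise. By Lemma 4.1, $Q\le Cy^{-\nu}$ in a light cell, and $Q\le CQ^*$ in a heavy cell. The next lemma shows that the heavy cells are so accurately estimated that all of them could be kept.

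**Lemma 4.3** *(i) In a light cell, $\|\xi\|_2\le C\Gamma\sigma y^{-5}$.*

*(ii) $\sum_{\mathrm{heavy}}E\xi_{m,y}\le C\Gamma N^{-\gamma}$.*

*(iii) $E\{|\hat F_2-F_2|1_\Omega\}\le C\Gamma N^{-\gamma}$.*

PROOF Part (i) follows from (10), since $mQ+Q^{1-1/a}\le2mQ^{1-1/a}\le Cmy^{-14}$.

For (ii), let $m_1=N^{1/(a+1)}$. We treat short and long blocks separately.

*Blocks with $m\le m_1$.* Put $\ell=\max\{m,(Q^*)^{-1/a}\}$ and $u=Q^*/\ell$. Then $\ell^{-a-1}\le u\le x^{-q}\le1$. Also $mQ^*+(Q^*)^{1-1/a}\le2\ell^2u$. So (10) and (11) give

$$E\xi\le C\Gamma\,y^2\ell\,\min\{u,\sqrt{u/N}\}.$$

We claim that $y^2\ell\le C(m/\ell)u^{-2/q}$. If $\ell=m$, this holds because $y^2m=x^2\le u^{-2/q}$. If $\ell>m$, then $Q^*=\ell^{-a}$ and $u=\ell^{-a-1}$. The definition of $Q^*$ then gives $x\le32Lm\ell^{a/p}$, so

$$y^2\ell=x^2\ell/m\le Cm\,\ell^{1+2a/p}=C(m/\ell)u^{-2/q}.$$

This proves the claim.

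Let $\kappa=\min\{\gamma,\frac12-\gamma\}>0$. Since $2/q\le1-\gamma$ and $u\le1$, we obtain

$$E\xi\le C\Gamma\,\frac m\ell\,N^{-\gamma}\min\{(Nu)^\gamma,(Nu)^{\gamma-1/2}\}\le C\Gamma\,\frac m\ell\,N^{-\gamma}\min\{Nu,(Nu)^{-1}\}^{\kappa}.$$

The inequality $u\ge\ell^{-a-1}$ gives $m/\ell\le(m/m_1)(Nu)^{1/(a+1)}$. Also $m/\ell\le(m/\ell)^\kappa$ and $a+1>2$. Hence

$$E\xi\le C\Gamma N^{-\gamma}(m/m_1)^\kappa\min\{Nu,(Nu)^{-1}\}^{\kappa/2}.$$

For fixed $m$, doubling $y$ at least halves $u$, so the last factor has a bounded sum over $y$. The factor $(m/m_1)^\kappa$ has a bounded sum over $m\le m_1$.

*Blocks with $m_1<m\le\sqrt N$.* Let $b=2/(1-\gamma)$, so that $2<b<4$ and $b\le q$. Since $x\ge1$, we have $y^2Q\le Cx^{2-b}$. By (11) and (12),

$$E\xi\le C\Gamma\Big(\sigma x^{1-b/2}+\min\big\{x^{2-b},\ x^2(Nm^{a+1})^{-1/2}\big\}\Big).$$

Summing over $x=\sqrt m,2\sqrt m,\ldots$ gives at most

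$$C\Gamma\big(m^{1-b/4}N^{-1/2}+(Nm^{a+1})^{-\gamma/2}\big).$$

Summing this over $m_1<m\le\sqrt N$ gives at most $C\Gamma(N^{-b/8}+N^{-\gamma})$. Finally, $b/8\ge\gamma$ because $4\gamma(1-\gamma)\le1$. This proves (ii).

For (iii), split $\hat F_2-F_2$ into cells as in (5), taking $m=1$, $\ U_j=X_j-\mu$ and $V_j=U_j+2U_{j+1}\cos w$. The bound on $Q$, and the bounds (10) and (11), did not use the separation between $U_j$ and $V_j$. So part (i) and the argument for $m\le m_1$ apply to these cells. The light cells contribute at most $C\Gamma N^{-1/2}$, and the heavy cells at most $C\Gamma N^{-\gamma}$. □

PROOF OF THEOREM 3.1 If $|e|\le\tau$, soft thresholding of $D+e$ at level $\tau$ gives a number between $0$ and $D$, and within $2\tau$ of $D$. Soft thresholding is also 1-Lipschitz. So for arbitrary $e$ its error is at most $\min\{|D|,2\tau\}+(|e|-\tau)_+$.

By (3) and (4), omitting the blocks with $m>\sqrt N$ causes an error of at most $CN^{-r/2}\le CN^{-\gamma}$. Thus on $\Omega$, for any thresholds,

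$$2\pi|\hat f(w)-f(w)|\le\Xi+\sum_{m,y}\min\{|D_{m,y}|,2\tau_{m,y}\}+\sum_{\mathrm{light}}(\xi_{m,y}-\tau_{m,y})_+, \tag{15}$$

where

$$\Xi=CN^{-\gamma}+|\hat F_2-F_2|1_\Omega+\sum_{\mathrm{heavy}}\xi_{m,y}.$$

By Lemma 4.3, $E\Xi\le C\Gamma N^{-\gamma}$.

Now take the thresholds of the theorem. Let $\delta=M^{-a}=\sqrt{M/N}$, so that $\delta\le N^{-\gamma}$. Put $z=m/M$, so that $\sigma=\delta\sqrt z$. By Lemma 4.1, the terms of the first sum in (15) are at most

$$C\delta\min\{y^2z^{-a},\ y^{-3}z^{3/2}\}.$$

For fixed $y$, the two entries cross at $z^{a+3/2}=y^5$, and the sum over $m$ is at most $C\delta y^{-3(a-1)/(a+3/2)}$. Since $a>1$, the whole sum is at most $C\delta$.

In a light cell, Lemma 4.3(i) gives

$$E(\xi-\tau)_+\le\min\{E\xi,\ E\xi^2/\tau\}\le C\Gamma^2\delta\,y^{-5}\min\{z^{1/2},z^{-1/2}\}.$$

So the second sum in (15) has expectation at most $C\Gamma^2\delta$. By Markov's inequality,

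$$P\big(|\hat f(w)-f(w)|>\Gamma^4N^{-\gamma}\big)\le P(\Omega^c)+C/\Gamma^2\le C/\Gamma^2 .$$

This holds for all large $N$, uniformly over $\mathcal P$, and $\Gamma$ is arbitrary. □

PROOF OF THEOREM 3.2 We use (15) again. Write $t=t_N$, and now let $M=(N/t^2)^{1/(2a+1)}$, $\ \delta=M^{-a}=t\sqrt{M/N}$ and $z=m/M$. The terms of the first sum are at most

$$C\delta\min\{y^2z^{-a},\ y^{-3}z^{1/2}\}.$$

Summing over $m$ gives at most $C\delta y^{-(3a-1)/(a+1/2)}$. So the whole sum is at most $C\delta=C(t^2/N)^{a/(2a+1)}$.

It remains to show that, for fixed $\Gamma$, the second sum in (15) vanishes with probability tending to one, uniformly over $\mathcal P$.

By Lemma 4.3(i) and Chebyshev's inequality, $P(\xi>\tau)\le C\Gamma^2y^{-4}$ in every light cell once $t\ge1$. There are $O(\log N)$ values of $m$. So the light cells with $y\ge\log N$ contribute a total probability of at most $C\Gamma^2(\log N)^{-3}$.

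Consider a light cell with $y<\log N$. By (13), $\xi$ is at most $C\Gamma\sigma yQ$ plus a bounded number of terms $|\langle Z\rangle^\circ|$. Here $Z$ is the real or imaginary part of one of

$$A\bar B,\qquad yA,\qquad yQB,\qquad C\Gamma\sigma y\chi .$$

Since $Q\le Cy^{-\nu}$ and $t\to\infty$, the term $C\Gamma\sigma yQ$ is at most $\tau/2$ for large $N$. Each $Z$ is bounded by $Cy^2$ and has mixing coefficients at most $Cd^{-a}$ at lag $d$. By (14) and the bound preceding it, $S(Z)\le Cy^4Q^{1-1/a}\le Cy^{-10}$.

Apply (F2), with $p=\infty$ and $\rho=t^2$, to $(Z_j-EZ_j)/(Cy^2)$. Since $n\tau^2\ge t^2y^{-6}/2$, we obtain for any fixed $c_0>0$

$$P\big(|\langle Z\rangle^\circ|>c_0\tau\big)\le4e^{-ct^2}+Cn^{(1-a)/2}(ty^5)^{a+1},$$

where the constants may depend on $c_0$. There are $O(\log^2N)$ such cells. The first term, summed over them, tends to zero because $t^2/\log\log N\to\infty$. So does the second, because $n\ge\sqrt N/2$, $\ a>1$, and $t,y\le\log N$.

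Combining these bounds with $E\Xi\le C\Gamma N^{-\gamma}$ and $P(\Omega^c)\le C/\Gamma^2$, we get

$$\limsup_{N\to\infty}\sup_{P\in\mathcal P}P\big(|\hat f(w)-f(w)|>C\delta+\Gamma^3N^{-\gamma}\big)\le C/\Gamma^2 .$$

Since $N^{-\gamma}\le\delta+N^{-r/(a+1)}$ for large $N$, the theorem follows. □
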